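# The Sharp Gradient Dependence of PINN Error Bounds for Burgers' PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for Physics Informed Neural Networks (PINNs) turn a small residual into a small error, at a price that may depend on the trained net. For the inviscid Burgers' system, Kumar and Mukherjee gave a bound that is exponential in the Lipschitz constant $L$ of the net, a quantity that must be large for any accurate net near a blow-up. We determine how far this dependence can be lowered. In two space dimensions, at every smooth solution and for every $1\le p<\infty$, the best factor between the $L^p$ residual and the $L^p$ error is $L^{\min\{1,2/p\}+o(1)}$. In $d$ dimensions it is $L^{2(d-1)/p+o(1)}$ whenever $p\ge 2(d-1)$. Below these exponents no error bound survives: every smooth compactly supported perturbation of the solution is a uniform limit of surrogates whose residuals decay at the corresponding rate. On the two-dimensional blow-up example of Kumar and Mukherjee, with exact data, a PINN risk of $o(L^{-2})$ certifies accuracy, while a risk of $L^{-2+\varepsilon}$ does not.

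## 1 Introduction

A PINN [1] approximates the solution of a PDE by a neural net trained to make the residual small. The true solution is usually unknown, so confidence in the result rests on an inequality that bounds the error by the residual. For nonlinear PDEs such inequalities usually come from Grönwall's lemma, and their constants can depend on the net.

This dependence matters most near a singularity. Kumar and Mukherjee [2] studied PINNs close to finite-time blow-up for
$$\partial_tu+(u\cdot\nabla)u=0,\qquad u(t,x)\in\mathbb R^d. \tag{1}$$
Their bound for a surrogate $u_\theta$ in $d$ dimensions reads
$$\|u-u_\theta\|_2^2\le \tfrac14C_1C_2\,e^{C_1/\sqrt2},\qquad C_1=1+d^2\|\nabla u\|_\infty+d^2\|\nabla u_\theta\|_\infty .$$
Here $C_2$ contains the residuals, together with two terms that do not vanish with them. When the initial and boundary data are exact, the usual energy estimate removes those two terms but keeps an exponential in $\|\operatorname{div}u_\theta\|_\infty$.

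We ask for the smallest function of $\|\nabla u_\theta\|_\infty$ that can multiply the residual in such a bound. *It grows like a power, and we find the exact exponent for all $L^p$ risks with $p<\infty$ in two dimensions, and for $2(d-1)\le p<\infty$ in every dimension.* The main contribution is the construction showing that the exponent cannot be lowered.

**Notation.** Throughout, $d\ge2$, $m=d-1$ and $1\le p<\infty$. The domain is $\Omega=(T_0,T_1)\times D$, with $D\subset\mathbb R^d$ nonempty, bounded and open. We write $\nabla$ for the spatial derivative, measured in operator norm, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The true solution $u$ is smooth on $[T_0,T_1]\times\mathbb R^d$ and has bounded gradient, as in the examples of [2].

## 2 Informal Summary of the Results

The residual of a Lipschitz field $v$ is
$$\mathcal R[v]=\partial_tv+(v\cdot\nabla)v .$$
Call $v$ *admissible* if it is Lipschitz on $\overline\Omega$ and equals $u$ at time $T_0$ and on $\partial D$. The best possible factor in an error bound is
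$$\mathcal K_p(L)=\sup\left\{\frac{\|v-u\|_p}{\|\mathcal R[v]\|_p}:\ v\ne u\text{ admissible},\ \|\nabla v\|_\infty\le L\right\}.$$
We prove that $L^{\alpha_--o(1)}\le\mathcal K_p(L)\le CL^{\alpha_+}$ as $L\to\infty$, where
$$\alpha_-=\min\Big\{1,\frac{2(d-1)}p\Big\},\qquad \alpha_+=(d-1)\min\Big\{1,\frac2p\Big\}.$$
The two exponents agree when $d=2$, and also when $p\ge2(d-1)$.

The lower bound has a mechanical explanation. Equation (1) describes free particles, and the residual is a force acting on them. The risk charges this force according to the volume that the particles currently occupy. We accelerate particles inside tubes of radius $L^{-2}$, which costs only $L^{-2(d-1)/p}$ per tube in $L^p$. A slow transverse flow then spreads them through space.

The transverse flow needs a force of its own, and paying for it directly would lose the sharp exponent. We remove that force by the same procedure, and iterate. The exponents obtained in this way increase to $\alpha_-$.

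## 3 Related Works

Residual-based error bounds for PINNs were developed by Mishra and Molinaro [3], and for the Navier–Stokes equations by De Ryck, Jagtap and Mishra [4]. The closest work is [2], which treats (1) and asks whether some PINN risk is stable for $d>1$. That notion of stability is due to Wang, Li, He and Wang [5]. They showed that $L^p$ risks with small $p$ can fail for high-dimensional Hamilton–Jacobi–Bellman equations.

Chaumet and Giesselmann [6] and Esteve-Yagüe, Tsai and Osher [7] exhibit failures of residual minimization for conservation laws with shocks. Here the solution is smooth, and may even be zero. We know of no earlier determination of the optimal dependence on the surrogate's gradient for (1).

### 3.1 Earlier Ideas Used in the Proofs

Squeezing matter into a small set, acting on it cheaply and expanding it again is the mechanism behind vanishing geodesic distance on diffeomorphism groups. See Michor and Mumford [8], and especially the thin-strip construction of Jerrard and Maor [9]. Those works minimize a norm of the velocity, with no constraint on its gradient. We must control the acceleration under a gradient bound, at the optimal rate.

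Removing an error by adding finer structure, and then repeating, is the pattern of convex integration [10]. For the upper bounds, we follow the graph of the surrogate under free transport, a viewpoint familiar from Brenier [11]. We also use a De Giorgi iteration, a tool that Silvestre [12] applied to scalar conservation laws.

## 4 Results

### 4.1 A Polynomial Bound for the $(d+1)$-Dimensional Burgers' PDE

**Theorem 4.1.** *There is a constant $C=C(u,p,d,T_0,T_1)$ such that every admissible $v$ satisfies*
$$\|v-u\|_p\le C\,(1+\|\nabla v\|_\infty)^{\alpha_+}\,\|\mathcal R[v]\|_p .$$

The proof is in Appendix A.1. No bound on second derivatives of $v$ is assumed.

### 4.2 A Lower Bound at Every Smooth Solution

**Theorem 4.2.** *Let $0<\alpha<\alpha_-$ and $\varphi\in C_c^\infty(\Omega;\mathbb R^d)$. For all large $L$ there is a field $v_L$ with $v_L-u\in C_c^\infty(\Omega;\mathbb R^d)$ such that*
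$$\|\nabla v_L\|_\infty\le L,\qquad \|\mathcal R[v_L]\|_p\le L^{-\alpha},$$
*and $v_L\to u+\varphi$ uniformly as $L\to\infty$.*

The proof is in Appendix A.3. The surrogates equal $u$ near all of $\partial\Omega$, so no penalty on initial, boundary or terminal data can detect them. For $\varphi\neq0$ their error does not tend to zero. The theorem therefore also excludes every estimate $\|v-u\|_1\le\omega(L^\alpha\|\mathcal R[v]\|_p)$ with $\alpha<\alpha_-$ and $\omega(0+)=0$.

The two theorems together give the sharp exponent.

**Corollary 4.3.** *For every solution $u$ as above,*
$$\lim_{L\to\infty}\frac{\log\mathcal K_p(L)}{\log L}=\begin{cases}\min\{1,2/p\}&\text{if }d=2,\\[2pt] 2(d-1)/p&\text{if }p\ge2(d-1).\end{cases}$$

### 4.3 The $(2+1)$-Dimensional Example with Finite-Time Blow-Up

The two-dimensional experiments of [2] use
$$u(t,x)=(\mathrm{Id}+tA)^{-1}Ax,\qquad A=\begin{pmatrix}1&1\\1&-1\end{pmatrix},$$
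on $D=(0,1)^2$ and $t\in[\delta-1/\sqrt2,\ \delta]$, where $0<\delta<1/\sqrt2$. The distance from this time window to the singular times $\pm1/\sqrt2$ is $\eta=\min\{\delta,\ 1/\sqrt2-\delta\}$. With uniform sampling, their risk $\mathcal R_{2+1}$ is, up to normalization, $\|\mathcal R[u_\theta]\|_2^2$ plus mean-square initial and boundary misfits.

**Corollary 4.4.** *For this example the following hold.*

*(a) With an absolute constant $C$, every admissible $v$ satisfies*
$$\|v-u\|_2^2\le C\eta^{-1}(1+\|\nabla v\|_\infty)^2\,\|\mathcal R[v]\|_2^2 .$$

*(b) Fix $\delta$, $\varepsilon>0$ and $\varphi\in C_c^\infty(\Omega;\mathbb R^2)$. For all large $L$ there is a tanh net $u_{\theta_L}$ with one hidden layer such that*
$$\|\nabla u_{\theta_L}\|_\infty\le L,\qquad \mathcal R_{2+1}(u_{\theta_L})\le L^{-2+\varepsilon},$$
*and $u_{\theta_L}\to u+\varphi$ uniformly on $\Omega$.*

The proof is in Appendix A.4.

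## 5 Conclusion

For the two-dimensional Burgers' PDE with exact data, the exponential gradient factor in the mean-square error bound can be replaced by $(1+\|\nabla u_\theta\|_\infty)^2$, and by no smaller power. The obstruction is present at every smooth solution.

Some questions remain. For $d\ge3$ and $p<2(d-1)$ our exponents do not match; at $p=2$ we only place the exponent between $1$ and $d-1$. We do not know whether the factor $L^{o(1)}$ can be removed. Finally, our results concern what the population risk can certify. They do not bound the width of the nets in Corollary 4.4(b), or say whether training finds them.

## Appendix A. Proofs of the Theorems

### A.1 Proof of Theorem 4.1

Extend $e=v-u$ by zero outside $D$ and before $T_0$. Mollify it using only earlier times. The first derivatives stay bounded and converge almost everywhere, so the residuals converge in $L^p$. The gradient bound increases by at most a constant depending on $u$. We may therefore assume that $e$ is smooth, has compact spatial support, and vanishes for $t\le T_0$.

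Shift time so that $0\in[T_0,T_1]$. Write $u_0=u(0,\cdot)$, $R=\mathcal R[v]$ and $L=1+\|\nabla v\|_\infty$.

**The case $p\le2$.** Put $\xi=v-u_0(x-tv)$. It vanishes wherever $v=u$. For $z=x-tv$ we have $z+tu_0(z)=x-t\xi$, so $u_0(z)=u(t,x-t\xi)$. Hence $e=\xi+u(t,x-t\xi)-u(t,x)$, and
$$|e|\le\big(1+|t|\,\|\nabla u(t)\|_\infty\big)|\xi| . \tag{2}$$

Fix $s\in[T_0,T_1]$. Define a map with values in $\mathbb R^{d+1}$ by
$$\mathcal F(t,x,v)=\big(|v-u_0(x-tv)|^p,\ x+(s-t)v\big),$$
and let $F(t,x)=\mathcal F(t,x,v(t,x))$. Stokes' theorem for the form $F_0\,dF_1\wedge\dots\wedge dF_d$ gives
$$\int|\xi(s,x)|^p\,dx=\int_{T_0}^s\!\!\int\det D_{t,x}F\,dx\,dt .$$
When $p=1$, the function $F_0$ is Lipschitz and its derivative vanishes almost everywhere on $\{\xi=0\}$, which suffices here and below.

The map $\mathcal F$ depends only on $(x-tv,v)$. Thus $(\partial_t+v\cdot\nabla)F=(D_v\mathcal F)R$, and this vector may replace the time column of the determinant. The other columns are $\partial_{x_j}\mathcal F+(D_v\mathcal F)\partial_jv$.

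Expand by multilinearity. The term containing all $d$ vectors $(D_v\mathcal F)\partial_jv$ vanishes, because its $d+1$ columns lie in the range of $D_v\mathcal F$, which has dimension at most $d$. Therefore
$$|\det D_{t,x}F|\le C|\xi|^{p-1}(1+|\nabla v|)^{d-1}|R| .$$
Hölder's inequality and a supremum over $s$ now give
$$\sup_s\|\xi(s)\|_{L^p(\mathbb R^d)}\le C\,\big\|(1+|\nabla v|)^{d-1}R\big\|_p . \tag{3}$$
Here $C$ depends only on $p$, $d$, $T_1-T_0$ and $\|\nabla u_0\|_\infty$. By dominated convergence, (3) also holds for the unmollified field. Together, (2) and (3) prove this case.

**The case $p>2$.** Take $T_0=0$. Extend $u$ by characteristics to $[-\tau,T_1]$, with $\tau\le1$ so small that $4\tau|\nabla u|\le1/8$ there. The maps $\Phi_t(z)=z+tu_0(z)$ are bi-Lipschitz with a common constant $\Theta$. Choose $N$ with $e^{-N\tau}\le1/16$, and set
$$E(z)=\max_{0\le t\le T_1}e^{-Nt}|e(t,\Phi_t(z))|,\qquad B_z=\overline B\big(z,\ 4\Theta\tau e^{NT_1}E(z)\big).$$
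Call $z$ *good* if $E(z)>0$ and $E\le2E(z)$ on $B_z$.

Let $z$ be good. Let $t_*$ attain the maximum defining $E(z)$, and put $b=e^{Nt_*}E(z)$. For $s\in[0,1]$ and $|x|\le4$, define
$$\tilde v(s,x)=b^{-1}\big[v(t,\Phi_t(z)+b\tau x)-u_0(z)\big],\qquad t=t_*+\tau(s-1).$$
The points used lie in $\Phi_t(B_z)$. At these points $|e|\le2be^{N(t-t_*)}$ and $|u-u_0(z)|\le b/8$. So $\tilde v$ satisfies the hypotheses of Lemma A.1 below. Its residual is $(\tau/b)R$. Undoing the scaling yields
$$E(z)^{p+d}\le CL^{2m}\int_0^{T_1}\!\!\int_{\Phi_t(B_z)}|R|^p . \tag{4}$$

Start from any $z_0$ with $E(z_0)>0$. While $z_i$ is not good, choose $z_{i+1}\in B_{z_i}$ with $E(z_{i+1})>2E(z_i)$. Since $E$ is bounded, this stops at a good point $z$. Summing the geometric series of radii shows that $z_0\in B_z$, and clearly $E(z_0)\le E(z)$.

By Vitali's covering lemma there are disjoint balls $B_{z^j}$ with good centres, such that every ball with a good centre meets one of them of at least half its radius. Hence $E\le\sup_j2E(z^j)\mathbf 1_{5B_{z^j}}$. The regions in (4) for the points $z^j$ are disjoint, so
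$$\|e\|_p^p\le C\int E^p\le C\sum_jE(z^j)^{p+d}\le CL^{2m}\|R\|_p^p.\qquad\square$$

### A.2 A Useful Lemma

**Lemma A.1.** *Let $p>2$ and $L\ge1$. Let $v$ be smooth on $[0,1]\times\overline B(0,4)$, with*
$$|v|\le3,\qquad|\nabla v|\le L,\qquad|v(0,\cdot)|\le\tfrac14,\qquad|v(1,0)|\ge1 .$$
*Then $\iint|\mathcal R[v]|^p\ge cL^{-2m}$, where $c=c(p,d)>0$.*

*Proof.* **Reduction to one dimension.** Rotate so that $v_1(1,0)\ge1$, and write $x=(x_1,y)$ with $y\in\mathbb R^m$. Let $\bar v$ be the average of $v$ over $y$-balls of radius $\varrho=1/(16L^2)$. Then $|\bar v-v|\le1/16$. Also, $\mathcal R[\bar v]$ differs from the average of $\mathcal R[v]$ by at most $2L^2\varrho=1/8$. By Hölder's inequality, for $|x_1|\le 2.1$ and $|y|\le3$,
$$|\mathcal R[\bar v]|\le g(t,x_1)+\tfrac18,\qquad g:=C\varrho^{-m/p}\|\mathcal R[v](t,x_1,\cdot)\|_{L^p_y}.$$
It suffices to bound $\|g\|_{L^p}$ below by a positive constant.

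The function $M(t,x_1)=\max_{|y|\le3(1-t)}\bar v_1(t,x_1,y)$ is Lipschitz. A backward trajectory of $\bar v$ from a maximizer keeps $|y|\le3(1-t)$, and its initial $x_1$-velocity is $M$. Comparing $M$ with $\bar v_1$ along this trajectory gives $M_t+MM_{x_1}\le g+1/8$ almost everywhere.

On the trapezoid $\{0\le t\le1,\ |\zeta|\le2-t\}$, put $n(t,\zeta)=M(t,\zeta+t^2/16)-t/8$. Shift the argument of $g$ in the same way. Then
$$n_t+nn_\zeta\le g,\qquad n(0,\cdot)\le\tfrac14,\qquad n(1,-\tfrac1{16})>\tfrac34 .$$

**Level sets.** Let $E_k=\{n>k\}$ and $\Pi_\kappa(t,\zeta)=\zeta-\kappa t$. Suppose $1/4\le k<\kappa<k+3h\le3/4$.

The line of velocity $\kappa$ through a point of $E_{k+3h}$ stays in the trapezoid back to time $0$. So it has a first point at which $n=\kappa$. That point lies in $E_k$, and if $n$ is differentiable there, then $0\le n_t+nn_\zeta$.

The Lipschitz map $(t,\zeta)\mapsto(\zeta-tn,\ n)$ sends this point to the intercept and velocity of the line. Its Jacobian has absolute value $|n_t+nn_\zeta|$, and it maps null sets to null sets. By the area formula,
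$$\int_k^{k+3h}|\Pi_\kappa E_{k+3h}|\,d\kappa\le\iint_{E_k}g\le\|g\|_{L^p}|E_k|^{1-1/p}.$$
Choose $\kappa_1$ in the first third and $\kappa_2$ in the last third of this interval, so that both projections have length at most $h^{-1}\|g\|_{L^p}|E_k|^{1-1/p}$. The linear map $(\Pi_{\kappa_1},\Pi_{\kappa_2})$ has determinant at least $h$ in absolute value. Hence
$$|E_{k+3h}|\le h^{-3}\|g\|_{L^p}^2|E_k|^{1+\nu},\qquad\nu=1-2/p>0 .$$

For $k_j=3/4-2^{-j-1}$ this gives $|E_{k_{j+1}}|\le C8^j\|g\|_{L^p}^2|E_{k_j}|^{1+\nu}$. If $\|g\|_{L^p}$ were small enough, induction would give $|E_{k_j}|\le3\cdot8^{-j/\nu}$. Then $|E_{3/4}|=0$, contradicting the continuity of $n$ at $(1,-1/16)$. $\square$

### A.3 Proof of Theorem 4.2

Put $a_*=p\alpha_-=\min\{p,2m\}$.

A *field* is a locally Lipschitz map $V:I\times\mathbb R^d\to\mathbb R^d$ with bounded spatial gradient, where $I$ is a compact interval. Its flow is bi-Lipschitz. A *tube* of $V$ is a compact set $\Sigma\subset I\times\mathbb R^d$ that is a union of trajectories. We write $\Sigma_t$ for its time slices.

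If $|\mathcal R[V]|\le f\mathbf 1_\Sigma$ almost everywhere, then every trajectory has acceleration at most $f$, and those outside $\Sigma$ have constant velocity. This holds for almost every trajectory by Fubini's theorem, and for all of them by continuity.

**Property $P(a)$.** There is a constant $C$ for which the following holds. Let $f,\tau>0$ and $\Lambda\ge1$. Let $V$ be a field with a tube $\Sigma$, and suppose
$$|I|\ge\tau,\qquad|\nabla V|\le1/\tau,\qquad|\mathcal R[V]|\le f\mathbf 1_\Sigma .$$
Set $\Sigma^+=\{(t,x):\operatorname{dist}(x,\Sigma_t)\le f\tau^2\}$. Then there is a field $v$, equal to $V$ at both endpoints of $I$ and outside $\Sigma^+$, with
$$|v-V|\le Cf\tau,\qquad|\nabla v|\le C\Lambda/\tau,\qquad\iint|\mathcal R[v]|^p\le C\Lambda^{-a}f^p|\Sigma^+| .$$

The choice $v=V$ proves $P(0)$. It also handles any bounded range of $\Lambda$, for every $a$.

**Proposition A.2.** *$P(a)$ holds for every $0\le a<a_*$.*

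*Proof of Theorem 4.2 from Proposition A.2.* Take $V=u+\varphi$, $f=1+\|\mathcal R[V]\|_\infty$ and $a\in(\alpha p,a_*)$. Divide $[T_0,T_1]$ into equal intervals of length $\tau$ comparable to $1/\log L$. On each interval, let $\Sigma$ consist of the trajectories that meet $\operatorname{supp}\varphi$. The sets $\Sigma^+$ lie within $O(\tau)$ of $\operatorname{supp}\varphi$, hence in a fixed compact subset of $\Omega$.

Apply $P(a)$ on each interval with $\Lambda=L\tau/(2C)$. The pieces join to form a field $v$ with
$$|v-V|=O(\tau),\qquad|\nabla v|\le L/2,\qquad\|\mathcal R[v]\|_p^p=O\big((L\tau)^{-a}\big)=o(L^{-\alpha p}).$$
A sufficiently fine mollification of $v-u$ gives $v_L$. $\square$

It remains to prove Proposition A.2. Fix $a\in[0,a_*)$ and **assume $P(a)$**. Define
$$\gamma=\frac{a_*-a}{m+p-a},\qquad a_1=a+\gamma(p-a),\qquad\kappa=\frac{a_1-a}{p+a_1-a},\qquad a_2=a+\kappa(p-a).$$
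Then $\gamma,\kappa\in(0,1)$ and $a_1,a_2>a$.

The symbols $\lesssim$ and $\asymp$ hide constants independent of $\Lambda$ and of the given fields. The symbols $\lessapprox$ and $\approx$ also hide fixed powers of $\log\Lambda$. Let $K_r=[-r,r]^d$.

For $W:\mathbb R^d\to\mathbb R^d$ with $|t|\operatorname{Lip}W\le1/2$, define the *free evolution* $\mathsf E_tW$ by
$$(\mathsf E_tW)(z+tW(z))=W(z).$$
It has zero residual. The identity $\mathsf E_tW=W(x-t\,\mathsf E_tW)$ gives
$$\operatorname{Lip}\mathsf E_tW\le2\operatorname{Lip}W,\qquad\sup|\mathsf E_tW-\mathsf E_tW'|\le2\sup|W-W'| . \tag{5}$$

The first lemma improves the exponent when one velocity component is changed in a region where the others are constant.

**Lemma A.3.** *Let $W^0,W^1$ have Lipschitz constants at most $1/(20d)$. Suppose that they differ only in the first component and only on $K_1$, and that their other components are constant on $K_3$. Let $I\subset[0,1]$ be an interval of fixed positive length.*

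*For all large $\Lambda$ there is a field $v$ that equals $\mathsf E_tW^0$ at the start of $I$, equals $\mathsf E_tW^1$ at its end, and equals both on the lines $z+tW^0(z)$ with $z\notin K_3$. Moreover,*
$$|v-\mathsf E_tW^0|\lesssim1,\qquad|\nabla v|\lessapprox\Lambda,\qquad\iint|\mathcal R[v]|^p\lessapprox\Lambda^{-a_1}.$$

*Proof.* By a Galilean change of frame, assume $W^0(0)=0$. For $s\in[0,1]$, let $W^s=(1-s)W^0+sW^1$ and $U^s(t,\cdot)=\mathsf E_tW^s$.

On $K_3$ we have $|W^s|\le1/4$. So for $1\le r\le3$, the image of $K_r$ under $\mathrm{id}+tW^s$ lies in $K_{r+1/4}$. By the contraction principle it contains $K_{r-1/4}$. Consequently:

- $U^s$ is independent of $s$ outside $K_{5/4}$;
- its last $m$ components vanish on $K_{11/4}$;
- by (5), it is uniformly Lipschitz in $(x,s)$.

Write $x=(x_1,y)$ and set
$$w=\Lambda^{-\gamma},\qquad r_0=\Lambda^{-1},\qquad\rho(y)=\operatorname{dist}(y,w\mathbb Z^m).$$

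**Step 1: a function with conical critical points.** We construct a Lipschitz function $F(y)$, smooth off the lattice $w\mathbb Z^m$, such that
$$|F|\le m,\qquad|\nabla F|\approx\frac1{\rho+r_0},\qquad|\nabla^2F|\lessapprox\frac1{\rho(\rho+r_0)} . \tag{6}$$
Let $\lambda$ be smooth and nondecreasing, equal to $0$ below $1/4$ and to $1$ above $1/3$. For $0\le\rho\le w/2$, put
$$h_0(\rho)=\frac18\sqrt{\frac{\log(1+\rho/r_0)}{\log(1+w/r_0)}},\qquad h=\big(1-\lambda(\rho/w)\big)h_0+\lambda(\rho/w)\frac\rho w .$$
We have $h_0'/h_0=[2(\rho+r_0)\log(1+\rho/r_0)]^{-1}$, and $h_0<\rho/w$ wherever $\lambda'\neq0$. It follows that
$$h^2\approx\frac{\rho}{\rho+r_0},\qquad h'\approx\frac h\rho,\qquad|h''|\lessapprox\frac h{\rho^2}.$$

On the ball $|y-wk|<w/2$, where $k\in\mathbb Z^m$, set $\Xi(y)=k+h(\rho)(y-wk)/\rho$. Outside these balls set $\Xi(y)=y/w$. Define
$$F=\sum_{i=1}^m\cos(\pi\Xi_i).$$
The gradient of $z\mapsto\sum_i\cos(\pi z_i)$ has size $\asymp\operatorname{dist}(z,\mathbb Z^m)$. In each ball the singular values of $D\Xi$ are $\approx h/\rho$, and $|D^2\Xi|\lessapprox h/\rho^2$. Hence $|\nabla F|\approx h^2/\rho$ and $|\nabla^2F|\lessapprox h^2/\rho^2$ there. Outside the balls $\rho\asymp w$, and (6) is immediate. This proves (6).

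**Step 2: sweeping through the level sets, one scale at a time.** Take a smooth partition of unity $\sum_r\theta_r(y)=1$, indexed by $O(\log\Lambda)$ scales $r=2^jr_0\le w$, with $|\nabla^k\theta_r|\lesssim r^{-k}$ for $k\le2$. Choose it so that $\rho+r_0\asymp r$ on $Y_r=\operatorname{supp}\theta_r$, and so that $\rho\ge r_0$ on $Y_r$ when $r>r_0$.

Let $Q(t,y)=\sum_rq_r(t)\theta_r(y)$. All the $q_r$ start at $-m$ and finish at $m+1$. We raise them cyclically, one at a time, by a common increment $\iota$. Each raise is called a *stage*. The stages have equal durations, and in each one the active $q_r$ follows a fixed smooth monotone profile that is constant near its endpoints.

At all times the $q_r$ differ from each other by at most $\iota$. Thus $|\nabla^kQ|\lesssim\iota(\rho+r_0)^{-k}$ for $k=1,2$. By (6), we can choose $\iota$ comparable to a negative power of $\log\Lambda$ so that $|\nabla Q|\le\frac12|\nabla F|$. There are then $\lessapprox1$ stages, each of duration $\approx1$.

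Define
$$\sigma=\min\{1,(Q-F)_+\},\qquad\beta=\min\Big\{1,\frac\rho{r_0^2}\Big\}\,\partial_tQ\,\frac{\nabla(F-Q)}{|\nabla(F-Q)|^2},$$
with $\beta=0$ on the lattice. The function $\sigma$ starts at $0$ and ends at $1$. The field $\beta$ vanishes at the endpoints of every stage. During a stage of scale $r$, both $\partial_t\sigma$ and $\beta$ are supported in $Y_r$.

For $\rho\ge r_0^2$ we have $(\partial_t+\beta\cdot\nabla)(Q-F)=0$. With (6), this gives
$$\begin{aligned}|\partial_t\sigma+\beta\cdot\nabla\sigma|&\lessapprox\mathbf 1_{\{\rho\le r_0^2\}},&\qquad|\nabla\sigma|&\lessapprox\frac1{\rho+r_0},\\ |\beta|+|\partial_t\beta|&\lessapprox\rho+r_0,&|\nabla\beta|&\lessapprox\frac{\rho+r_0}{\rho+r_0^2}.\end{aligned} \tag{7}$$

Let $\chi$ be a smooth cutoff, equal to $1$ on $K_{3/2}$ and supported in $K_2$. Set
$$V(t,x)=U^{\sigma(t,y)}(t,x)+\chi(x)\,\big(0,\beta(t,y)\big). \tag{8}$$
This field has the required initial and final values, and it equals $U^0$ outside $K_2$. It satisfies $|V-U^0|\lesssim1$ and $|\nabla V|\lessapprox\Lambda$.

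To estimate its residual, take difference quotients in the direction $(1,V)$. For fixed $s$, the field $U^s$ is constant in the direction $(1,U^s)$, and it is Lipschitz in $(x,s)$. Where it depends on $s$, the transverse velocity of $V$ is exactly $\beta$. On $K_2$ that velocity is $\chi\beta$. Therefore
$$|\mathcal R[V]|\lesssim\mathbf 1_{K_2}\big(|\partial_t\sigma+\beta\cdot\nabla\sigma|+|\beta|+|\partial_t\beta|+|\beta||\nabla\beta|\big). \tag{9}$$

**Step 3: the stages of scale $r_0$.** In these stages we keep $v=V$. The residual is supported where $\rho\lesssim r_0$. By (7) and (9) it is $\lessapprox r_0^2/(\rho+r_0^2)$. Only $O(w^{-m})$ lattice points contribute, so
$$\iint|\mathcal R[v]|^p\lessapprox w^{-m}\int_0^{Cr_0}\Big(\frac{r_0^2}{\rho+r_0^2}\Big)^p\rho^{m-1}d\rho\lessapprox w^{-m}\big(r_0^{2m}+r_0^{p+m}\big)\lesssim w^{-m}\Lambda^{-a_*}. \tag{10}$$

**Step 4: the stages of scale $r>r_0$.** Here $|\mathcal R[V]|\lessapprox r$, and we reduce the residual using $P(a)$.

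First we localize the gradient bound. Let $\psi(y)\in[0,1]$ equal $1$ within distance $cr$ of $Y_r$ and vanish beyond distance $2cr$, with $|\nabla\psi|\lesssim1/r$. Take the constant $c$ so small that $\rho+r_0\gtrsim r$ on $\operatorname{supp}\psi$. Define $\tilde V$ by (8), with $\psi\sigma$ in place of $\sigma$. During this stage $(\partial_t+\beta\cdot\nabla)(\psi\sigma)=0$. So (7) and (9) give
$$|\nabla\tilde V|\lessapprox1/r\quad\text{everywhere},\qquad|\mathcal R[\tilde V]|\lessapprox r\,\mathbf 1_{K_2\cap(\mathbb R\times Y_r)} .$$

Let
$$\Sigma_t=(\mathrm{id}+tW^0)(K_{9/4})\cap(\mathbb R\times Y_r).$$
The first set contains $K_2$, so $\tilde V=U^0$ outside it, and it is carried by the flow of $\tilde V$. Inside it, the transverse velocity vanishes for $y\notin Y_r$. Hence $\Sigma$ is a tube of $\tilde V$ containing the support of the residual.

Apply $P(a)$ with $f\approx r$, $\tau\approx r$, and $\Lambda r\ge1$ in place of $\Lambda$. Since $r\le w$, we have $f\tau^2=o(r)$. Thus $\Sigma^+$ lies in $K_{11/4}$ and in the region where $\tilde V=V$, and $|\Sigma^+|\lesssim(r/w)^m$. Let $v$ be the modified field on $\Sigma^+$ and $V$ elsewhere. Then $|v-V|\lessapprox r^2$ and $|\nabla v|\lessapprox\Lambda$, and
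$$\iint|\mathcal R[v]|^p\lessapprox(\Lambda r)^{-a}\,r^p\,(r/w)^m\le w^{p-a}\Lambda^{-a}. \tag{11}$$

By the choice of $\gamma$, the right sides of (10) and (11) both equal $\Lambda^{-a_1}$. Summing over the stages finishes the proof. $\square$

The second lemma reduces a general force to changes of this special kind.

**Lemma A.4.** *$P(a')$ holds for every $0\le a'<a_2$.*

*Proof.* Measure time in units of $\tau$ and length in units of $f\tau^2$, so that $f=\tau=1$. Let $\Lambda$ be large. Divide $I$ into equal intervals of length $\epsilon\asymp\Lambda^{-\kappa}$. We modify $V$ separately on each interval, keeping its values at the endpoints. Consider one of them, translated to $[0,\epsilon]$.

**Step 1: replacing the force by an impulse.** Put $V^-=V(0,\cdot)$ and $V^+=\mathsf E_{-\epsilon}V(\epsilon,\cdot)$. Both are $2$-Lipschitz. Along any trajectory of $V$, the velocity changes by at most $\epsilon$, and the position differs from either endpoint's tangent line by at most $\epsilon^2$. Therefore
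$$|V^+-V^-|\le2\epsilon,\qquad|V(t,\cdot)-\mathsf E_tV^-|\le2\epsilon,$$
and $V^+=V^-$ outside $\Sigma_0$. It suffices to pass from the free evolution of $V^-$ to that of $V^+$.

Now measure time in units of $\epsilon$ and length in units of $N\epsilon^2$, where $N=N(d)$ is a large constant. This multiplies gradients by $\epsilon$ and divides residuals by $N$. The time interval becomes $[0,1]$, the fields $V^\pm$ become $2\epsilon$-Lipschitz, and $\Delta=V^+-V^-$ satisfies $|\Delta|\le2/N$.

**Step 2: a chain of initial data.** Let $\sum_{j\in\mathbb Z^d}\vartheta(x-j)=1$, where $\vartheta$ is smooth, nonnegative and supported in $K_1$. Let $\omega$ be a smooth cutoff, equal to $1$ on $K_3$ and supported in $K_4$. Keep only the indices $j$ for which $j+K_1$ meets $\Sigma_0$, and let $S$ be the union of their cubes $j+K_4$. Split these indices into $8^d$ classes modulo $8$. Within a class, the cubes $j+K_4$ have disjoint interiors.

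Start with $W=V^-$. For each $i=1,\dots,d$ in turn, run through all the classes $J$ and make three changes:

1. For every $l\ne i$, add $\sum_{j\in J}\omega(\cdot-j)\,(W_l(j)-W_l)$ to $W_l$. This makes $W_l$ constant on each cube $j+K_3$, $j\in J$.
2. Add $\sum_{j\in J}\vartheta(\cdot-j)\Delta_i$ to $W_i$.
3. Undo the first change.

After $3d\,8^d$ changes we reach $V^+$.

Just before a change of type 1, each $W_l$ with $l\ne i$ equals $V_l^-$ or $V_l^+$, so it is $2\epsilon$-Lipschitz. Hence *changes of types 1 and 3 have size $O(\epsilon)$*. All the fields in the chain have Lipschitz constant $O(\epsilon+1/N)$, with an implied constant depending only on $d$. The same is true if a change of type 2 is made in just one cube. Fix $N$ so that these constants are at most $1/(20d)$ for small $\epsilon$.

All these fields equal $V^-$ outside $S$. The lines issuing from outside $S$ are trajectories of $V$ and of all the free evolutions. Their complement $\tilde\Sigma$ is a common tube. It is the image of $S$ under the flow of $V$, so its slices lie within distance $O(1)$ of those of $\Sigma$. The number of retained indices is $\lesssim|S|\lesssim|\tilde\Sigma|$. Let $\hat\Sigma$ be the set obtained by enlarging each slice of $\tilde\Sigma$ by distance $1$.

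**Step 3: carrying out the changes.** Give the changes consecutive subintervals of $[0,1]$, all of the same length. During the subinterval of a change $W\to W'$, we pass from $\mathsf E_tW$ to $\mathsf E_tW'$.

For a change of type 2, apply Lemma A.3 in each cube, with coordinate $i$ placed first and with $\epsilon\Lambda$ in place of $\Lambda$. The modifications occupy disjoint tubes. Their total contribution to $\iint|\mathcal R|^p$ is $\lessapprox(\epsilon\Lambda)^{-a_1}|\hat\Sigma|$.

For a change of type 1 or 3, begin with the field $\mathsf E_t\big((1-s(t))W+s(t)W'\big)$, where $s$ runs linearly from $0$ to $1$. By (5), its gradient is at most $1$ and its residual is at most $C\epsilon\mathbf 1_{\tilde\Sigma}$. Apply $P(a)$ with $f=C\epsilon$, with $\tau$ the length of the subinterval, and with $\epsilon\Lambda$ in place of $\Lambda$. The contribution is $\lesssim\epsilon^p(\epsilon\Lambda)^{-a}|\hat\Sigma|$.

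The resulting field $v$ equals $V$ outside $\hat\Sigma$. It satisfies $|v-V|\lesssim1$ and $|\nabla v|\lessapprox\epsilon\Lambda$.

**Step 4: returning to the units $f=\tau=1$.** The slices of $\hat\Sigma$ now lie within $O(\epsilon^2)$ of those of $\Sigma$, so $\hat\Sigma\subset\Sigma^+$. Joining the time intervals gives $|v-V|\lesssim\epsilon$, $|\nabla v|\lessapprox\Lambda$, and
$$\iint|\mathcal R[v]|^p\lessapprox\big[(\epsilon\Lambda)^{-a_1}+\epsilon^p(\epsilon\Lambda)^{-a}\big]\,|\Sigma^+|\asymp\Lambda^{-a_2}|\Sigma^+| .$$
The last step uses $(1-\kappa)a_1=\kappa p+(1-\kappa)a=a_2$. Running the construction with $\Lambda^{1-\nu}$ in place of $\Lambda$, for small $\nu>0$, absorbs the logarithms and proves $P(a')$. $\square$

*Proof of Proposition A.2.* The set of $a\in[0,a_*)$ for which $P(a)$ holds is an interval containing $0$. Suppose its supremum $\bar a$ is less than $a_*$. The function $a\mapsto a_2(a)$ is continuous, and $a_2(\bar a)>\bar a$. So some $a$ in this interval has $a_2(a)>\bar a$. Lemma A.4 then contradicts the definition of $\bar a$. $\square$

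### A.4 Proof of Corollary 4.4

(a) The time window contains $0$, and $u_0(x)=Ax$. So the constant in (3) is absolute. The matrix $A$ is symmetric with eigenvalues $\pm\sqrt2$, so (2) becomes
$$|e|\le\frac{|\xi|}{1-\sqrt2\,|t|}.$$
The integral of $(1-\sqrt2|t|)^{-2}$ over the window is $O(1/\eta)$, which gives the claim.

(b) Apply Theorem 4.2 with $p=d=2$, with $L/2$ in place of $L$, and with $\max\{0,\ 1-\varepsilon/2\}<\alpha<1$. By [13, Theorem 4.1], nets with one hidden layer and a smooth non-polynomial activation approximate any $C^1$ function, together with its first derivatives, uniformly on compact sets. Both $\mathcal R_{2+1}$ and $\|\nabla\,\cdot\,\|_\infty$ are continuous on $C^1(\overline\Omega)$. A sufficiently close tanh approximation of $v_L$ therefore has the stated properties. $\square$
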